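# Optimal Rates for Overlapped Variable Distribution in High-Dimensional Total Least Squares

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The best worst-case accuracy attainable for total least squares is determined when the columns are distributed over arbitrarily overlapping subdomains. Each schedule of subdomains has a combinatorial depth $D$. For a fixed schedule with $1\le D<\infty$ and a fixed condition number $\kappa$, the minimax relative error tends to $T_D\big(\frac{\kappa+1}{\kappa-1}\big)^{-2}$ as the number $n$ of unknowns grows. Here $T_D$ is the Chebyshev polynomial. Local computation is unrestricted, and messages have between $c_1n\log n$ and $o(n^{1+1/D})$ bits. In the same high-dimensional limit, with nearly linear messages, the number of rounds needed for high accuracy is also found, up to a constant factor, when the decomposition is optimized for the matrix.

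KEY WORDS: Total least squares, Variable distribution, Overlap, Communication complexity.

AMS(MOS) subject classification: 65F20, 65Y05, 68Q11

## 1. Introduction

Total least squares (TLS) fits an overdetermined system $Ax\approx b$, $A\in\mathbb R^{m\times n}$, when both $A$ and $b$ are uncertain. Its solution minimizes
$$\phi(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2}.$$
Let $\sigma$ be the smallest singular value of $[A,b]$, and put $M=A^TA-\sigma^2I$. If $M$ is positive definite, then $x_{\rm TLS}=M^{-1}A^Tb$ and $\phi(x_{\rm TLS})=\sigma^2$, [1]. Completing the square gives
$$\phi(x)-\sigma^2=\frac{(x-x_{\rm TLS})^TM(x-x_{\rm TLS})}{1+\|x\|^2}.\tag{1.1}$$
We measure accuracy by
$$\mathcal E(x)=\frac{\phi(x)-\sigma^2}{\phi(0)-\sigma^2}.$$
For $\kappa>1$, let $\mathcal P_n(\kappa)$ consist of the problems with $m=2n+1$ and
$$\|[A,b]\|\le1,\qquad \lambda_{\max}(M)\le\kappa\lambda_{\min}(M),\qquad \lambda_{\min}(M)\ge\tfrac1n,\qquad \phi(0)-\sigma^2\ge\tfrac1n .$$
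The last two conditions only keep the required precision finite. Unmarked norms are Euclidean or spectral, and
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Theta_D=T_D\Big(\frac{\kappa+1}{\kappa-1}\Big)=\frac{q^{-D}+q^D}{2}.$$

Guo and Renaut [2] applied the parallel variable distribution (PVD) of Ferris and Mangasarian [3] to TLS. Slave processors solve local problems on blocks of columns, and a master recombines the results. Their analysis assumes disjoint blocks. Their experiments also cover overlap, Gauss-Seidel ordering and a comparison with a Lanczos method, and they find that overlap reduces the number of iterations. We ask how much a decomposition can achieve when the local solver and the synchronization are both the best possible.

The answer depends on a single integer, the depth $D$ of Section 2. Fix the schedule and $\kappa$, and let $n\to\infty$ with messages of between $c_1n\log n$ and $o(n^{1+1/D})$ bits. Then the minimax value of $\mathcal E$ tends to exactly $\Theta_D^{-2}$. In this regime:

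- One parallel round is worth $\tau-1$ Krylov steps, where $\tau$ is the least number of columns that no subdomain holds together.
- Overlap of contiguous blocks, short of one block holding everything, gives no worst-case gain. Three subdomains that each omit a different third halve the number of rounds.
- A Gauss-Seidel sweep over $p$ disjoint blocks is worth $p/(p-1)$ parallel rounds in the long run.

A second theorem lets the decomposition be designed with full knowledge of $A$ and then adapted, in units of $o(n)$ cells, during the iteration. With $p$ processors, each holding a fraction $\beta\in[1/p,1/2]$ of the columns, a round is worth on the order of $\log p/\log(1/\beta)$ Krylov steps. Both lower bounds need $n$ to be at least exponentially large in the number of Krylov steps.

Round lower bounds for restricted classes of distributed algorithms are given in [4, 5, 6]. Among these, [5] distributes the variables and [6] allows replicated data. Bounds for arbitrary messages, with separately held inputs, appear in [7, 8, 9]. Bounds for matrix-vector oracles [10, 11, 12] do not cover processors that inspect whole blocks. Arbitrary overlap includes the number-on-the-forehead model [13], in which each processor sees all but one part of the input.

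Our lower bound adapts the induction of Viola and Wigderson [14] for pointer jumping in that model, together with their reduction from many rounds to one-way communication. Their theorem does not suffice here, since a table of $n$ pointers fits into one message. We prove a version for products of orthogonal matrices which tolerates messages much longer than a vector. The splitting of a chain among processors follows [4], and the extremal Chebyshev measure is classical, [10, 15].

Section 2 gives the model and an optimal algorithm. Section 3 proves the matching lower bound. Section 4 treats particular and optimized decompositions, and Section 5 concludes.

## 2. Algorithms

### 2.1. Development

A *subdomain* is a set of column indices. A *schedule* $\mathcal S=(\mathcal S_1,\dots,\mathcal S_r)$ lists at most $p$ subdomains for each of $r$ rounds. The subdomains may overlap in any way and may change between rounds.

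A *$B$-bit method* on $\mathcal S$ proceeds as follows.

- In round $k$ there is one slave for each $S\in\mathcal S_k$. It sees the columns $a_i$, $i\in S$, the vector $b$, shared random numbers and all messages of earlier rounds.
- Each slave publishes a message of $B$ bits.
- After round $r$, the master computes $\hat x$ from $b$, the random numbers and the messages.

All maps are arbitrary measurable functions, defined for all values of their arguments. Intermediate work of the master need not be modeled, since every slave can repeat it. Anything a slave retains about columns outside its current subdomain counts as part of an earlier message. The finite-precision forms of the algorithms in [2] are such methods, as are their variants with forget-me-not directions.

A *word* is a finite sequence of column indices. It is *$k$-admissible* if it can be cut into $k$ consecutive pieces, the $h$th of which is empty or lies in a single subdomain of $\mathcal S_h$. Only the empty word is $0$-admissible, and *admissible* means $r$-admissible. Prefixes of $k$-admissible words are $k$-admissible.

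**Definition.** The *depth* of $\mathcal S$ is the largest $D$ such that every word of length $D$ is admissible.

The depth is finite unless some subdomain contains all columns.

### 2.2. Global Update

For a word $w=(i_1,\dots,i_j)$ put
$$\pi(w)=(a_{i_j}^Ta_{i_{j-1}})\cdots(a_{i_2}^Ta_{i_1})(a_{i_1}^Tb).$$
The Krylov vector $x_j=(A^TA)^{j-1}A^Tb$ is the sum of $\pi(w)e_{i_j}$ over all words of length $j$. Let $x_j^{(k)}$ be the partial sum over the $k$-admissible words, and set
$$y_0^{(k)}=b,\qquad y_j^{(k)}=Ax_j^{(k)},\qquad \delta_j^{(k)}=A^Ty_{j-1}^{(k)}-x_j^{(k)}.$$
If the depth is at least $D$, then $x_j^{(r)}=x_j$ for $j\le D$.

**Lemma 2.1.** *For $k\ge1$,*
$$x_j^{(k)}-x_j^{(k-1)}=\sum_{l=1}^j\ \sum_{(i_l,\dots,i_j)}\delta_l^{(k-1)}(i_l)\prod_{h=l}^{j-1}(a_{i_{h+1}}^Ta_{i_h})\;e_{i_j},\tag{2.1}$$
*where the inner sum runs over the words that lie in a single subdomain of $\mathcal S_k$.*

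**Proof:** The entry $\delta_l^{(k-1)}(i)$ is the sum of $\pi(w'i)$ over the words $w'$ of length $l-1$ such that $w'$ is $(k-1)$-admissible and $w'i$ is not.

Let $w$ be $k$-admissible but not $(k-1)$-admissible. Write $w=w'w''$, where $w'$ is its longest $(k-1)$-admissible prefix. Then $w''$ is a nonempty suffix of the last piece of $w$, so it lies in a subdomain of $\mathcal S_k$. Conversely, every such pair $w',w''$ gives a word of this kind. Thus (2.1) counts each new word once. $\square$

### 2.3. Algorithm

The following method is a dense analogue of the matrix powers kernel [16], followed by a projected TLS problem as in [2, 17].

**Algorithm 1.** Given a schedule of depth at least $D$, set $x_j^{(0)}=0$ and $y_j^{(0)}=0$ for $1\le j\le D$.

1. For $k=1,\dots,r$ **Do**

   (a) **Parallelization:** Assign each word in (2.1) to the first subdomain of $\mathcal S_k$ that contains it. For $j\le D$, each slave publishes its share of (2.1) and the product of $A$ with that share.

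   (b) **Synchronization:** Add the shares to $x_j^{(k-1)}$ and $y_j^{(k-1)}$.

   **End Do**

2. Let $\tilde X,\tilde Y$ have the computed vectors $x_j^{(r)},y_j^{(r)}$ as columns. Return $\hat x=\tilde X\gamma$, where $\gamma$ minimizes
$$\psi(\gamma)=\frac{\|\tilde Y\gamma-b\|^2}{1+\|\tilde X\gamma\|^2}\quad\text{subject to}\quad\|\gamma\|\le n^{D+1}.$$

A share is supported on the slave's own subdomain. Step (a) therefore needs only local columns and published vectors.

**Theorem 2.2.** *Fix $p,r,D,\kappa$. There is a constant $c_1$ such that Algorithm 1, with messages of $c_1n\log n$ bits, satisfies $\mathcal E(\hat x)\le\Theta_D^{-2}+O(n^{-2})$ on $\mathcal P_n(\kappa)$ for all large $n$.*

**Proof:** Let $X=[x_1,\dots,x_D]$. Each round is an affine map of the previously published numbers, with coefficients of size $n^{O(1)}$. Rounding these numbers to $O(\log n)$ bits therefore suffices for
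$$\|\tilde X-X\|\le n^{-D-4},\qquad\|\tilde Y-AX\|\le n^{-D-4}.$$
Each message contains at most $D(m+n)$ numbers. The function $\phi$ is bounded by $1$ and has an absolute Lipschitz constant. Hence $\psi(\gamma)$, $\phi(\tilde X\gamma)$ and $\phi(X\gamma)$ agree to $O(n^{-3})$ for all feasible $\gamma$.

Put $\xi=\lambda_{\min}(M)\ge1/n$. Let $\chi$ be the Chebyshev polynomial of degree $D$ for $[\xi,\kappa\xi]$, normalized by $\chi(0)=1$. Then $(I-\chi(M))x_{\rm TLS}=X\gamma$ with $\|\gamma\|=O(n^D)$, so $\gamma$ is feasible. By (1.1),
$$\mathcal E(X\gamma)\le\|\chi(M)\|^2\le\Theta_D^{-2}.$$
Since $\phi(0)-\sigma^2\ge1/n$, rounding contributes $O(n^{-2})$ to $\mathcal E$. $\square$

## 3. Convergence analysis

To let the dimension grow, start from a schedule on $g$ indices and replace each index by $N$ columns, so that $n=gN$. This leaves the depth unchanged.

**Theorem 3.1.** *Fix $\kappa>1$ and a schedule of depth $1\le D<\infty$, enlarged in this way. If $B\ge c_1n\log n$ and $B=o(n^{1+1/D})$, then*
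$$\lim_{N\to\infty}\ \inf_{B\text{-bit methods}}\ \sup_{\mathcal P_n(\kappa)}\ \mathbb E\,\mathcal E(\hat x)=\Theta_D^{-2}.$$
*The limit is the same if $\sigma$ is restricted to any one value in $[0,1/2]$ and is known to all processors.*

The difficulty appears already for three subdomains that each omit a different third of the columns. Every pair of columns is then seen together, and independent blocks do not stay independent once the messages are known. The lemmas below use only the fact that a slave cannot see the columns it omits.

**Lemma 3.2.** ([18], Chapter 5) *There is an absolute constant $c_0$ with the following property. Let $d\ge3$, and let $G$ be a function of independent Haar matrices in $SO(d)$ that is $\Lambda$-Lipschitz in the joint Frobenius norm. Then, for all real $\theta$,*
$$\mathbb E\,e^{\theta(G-\mathbb EG)}\le e^{c_0\theta^2\Lambda^2/d}.$$

A *contraction* is a matrix of spectral norm at most one.

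**Lemma 3.3.** *Let $d'\ge d\ge3$, let $V\in\mathbb R^{d'\times t}$ be a contraction, and let $Q^1,\dots,Q^s$ be independent Haar matrices in $SO(d')$. Let $\Delta$ be the Frobenius distance from $V'=[Q^1V,\dots,Q^sV]$ to the set of contractions. For $\lambda\ge0$,*
$$\log\mathbb E\,e^{\lambda d\sqrt{st}\,\Delta}\le std\,\big(c_0\lambda^2+\lambda\sqrt{st/d}\,\big).$$

**Proof:** The eigenvalues of $I_s\otimes V^TV$ are at most one. By the Hoffman–Wielandt inequality,
$$\Delta^2=\sum_i(\sigma_i(V')-1)_+^2\le\sum_i(\sigma_i(V')^2-1)_+^2\le\|V'^TV'-I_s\otimes V^TV\|_F^2 .$$
The last matrix has zero diagonal blocks, and each remaining entry has mean square at most $1/d'$. Hence $\mathbb E\Delta\le st/\sqrt d$. Since $\Delta$ is $1$-Lipschitz in $(Q^1,\dots,Q^s)$, Lemma 3.2 gives the result. $\square$

Let $U_1,\dots,U_L$ be independent Haar matrices in $SO(d)$. A *relay* of width $t$ and rate $\rho$ consists of messages $m_1,\dots,m_{L-1}$ and an output $Z\in\mathbb R^{d\times t}$, subject to two rules.

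- The message $m_l$ is a function of $m_1,\dots,m_{l-1}$ and $(U_i)_{i\ne l}$. It takes values in a fixed set of at most $e^{\rho td}$ elements.
- The output $Z$ is a function of the messages and $(U_i)_{i\ne L}$, and $\|Z\|_F^2\le t$.

**Lemma 3.4.** *Let $V\in\mathbb R^{d\times t}$ and $K_2,\dots,K_L\in\mathbb R^{d\times d}$ be fixed contractions. For a relay of width $t$ and rate $\rho$ put*
$$F=\operatorname{tr}\big(Z^TU_LK_LU_{L-1}\cdots K_2U_1V\big).$$
*Then, for every integer $s\ge1$ and every $\lambda\ge0$,*
$$\frac1{td}\log\mathbb E\,e^{\lambda dF}\le c_0L\lambda^2+(L-1)\Big(\frac\rho s+\lambda\sqrt{\frac{ts^{L-1}}d}\Big).\tag{3.1}$$

**Proof:** We use induction on $L$, for all widths at once. If $L=1$, then $Z$ is constant. Thus $F$ has mean zero and is $\sqrt t$-Lipschitz, and Lemma 3.2 gives (3.1).

Let $L\ge2$. Take independent copies $U_1^1,\dots,U_1^s$ of $U_1$, and keep $U_2,\dots,U_L$ common to all copies. Let $F^a$ be the value of $F$ for copy $a$. Let $F^a_\mu$ be its value when the first message is replaced by the constant $\mu$.

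The true first message does not depend on $U_1$, so it is the same for all copies. Jensen's inequality therefore gives
$$\big(\mathbb E\,e^{\lambda dF}\big)^s\le\mathbb E\,e^{\lambda d\sum_aF^a}\le\sum_\mu\mathbb E\,e^{\lambda d\sum_aF_\mu^a}.\tag{3.2}$$

Fix $\mu$ and the copies $U_1^a$. Run the $s$ relays side by side, concatenating their messages and their outputs. This is a relay for $U_2,\dots,U_L$ of width $st$ and the same rate $\rho$. Call its output $Z'$.

Let $V''$ be the contraction nearest to $[U_1^1V,\dots,U_1^sV]$, at Frobenius distance $\Delta$. Then
$$\sum_aF_\mu^a\le\operatorname{tr}\big(Z'^TU_LK_L\cdots U_2(K_2V'')\big)+\sqrt{st}\,\Delta .$$
Apply the induction hypothesis with the contraction $K_2V''$, and then average over the copies by Lemma 3.3. There are at most $e^{\rho td}$ values of $\mu$, so (3.2) yields
$$\begin{aligned}s\log\mathbb E\,e^{\lambda dF}\le{}&\rho td+std\Big[c_0(L-1)\lambda^2+(L-2)\Big(\frac\rho s+\lambda\sqrt{\frac{ts^{L-1}}d}\Big)\Big]\\&+std\Big[c_0\lambda^2+\lambda\sqrt{\frac{st}d}\Big].\end{aligned}$$
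Divide by $std$ and use $s\le s^{L-1}$. $\square$

We shall choose $s$ as follows. If $0<\rho=o(d^{1/h})$ for a fixed $h$, then $s=\lceil(\rho d^{1/h})^{1/2}\rceil$ satisfies
$$\rho/s\to0,\qquad s^h/d\to0.\tag{3.3}$$

**Lemma 3.5.** *Let $G_1,\dots,G_L$ be sets of columns, each of which is contained in or disjoint from every subdomain. Suppose that the words in $G_1\times\dots\times G_L$ are not admissible. Let $b$ be fixed, and let $U_l$ affect only the columns in $G_l$. Then the messages of a deterministic $B$-bit method can be grouped into $m_1,\dots,m_L$, of at most $prB$ bits each, such that*

1. *$m_l$ is a function of $m_1,\dots,m_{l-1}$ and $(U_i)_{i\ne l}$;*
2. *$\hat x$ is a function of $m_1,\dots,m_{L-1}$ and $(U_i)_{i\ne L}$.*

**Proof:** Take one such word, and let $\ell_k$ be the length of its longest $k$-admissible prefix. Then $0=\ell_0\le\dots\le\ell_r<L$.

Label the message of $S\in\mathcal S_k$ by the least $l>\ell_{k-1}$ with $G_l\cap S=\emptyset$. Such an $l$ exists and is at most $\ell_k+1$, since otherwise the prefix of length $\ell_k+1$ would be $k$-admissible. The labels of round $k$ thus lie in $[\ell_{k-1}+1,\ell_k+1]$. In particular, no message has a smaller label than a message of an earlier round.

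Let $m_l$ collect the messages with label $l$. Their authors do not see $U_l$, and they read only messages with labels at most $l$. Computing them round by round proves the first statement. The second follows from the case $l=L$. $\square$

The last lemma turns a square system into a TLS problem.

**Lemma 3.6.** *Let $n\ge8\kappa$, $\sigma\in[0,1/2]$ and $\|f\|=1$. Let $H\in\mathbb R^{n\times n}$ have its singular values in $[1/(2\sqrt\kappa),1/2]$. Then*
$$[A,b]=\begin{bmatrix}H&f/\sqrt n\\ \sigma I&0\\0&\sigma\end{bmatrix}$$
*belongs to $\mathcal P_n(\kappa)$ and has smallest singular value $\sigma$. With $z=\sqrt n\,x$,*
$$\mathcal E(x)=\frac{\|Hz-f\|^2}{1+\|z\|^2/n}.\tag{3.4}$$
*Moreover, $\mathcal E(x)\ge1$ whenever $\|z\|\ge R:=8\sqrt\kappa$.*

**Proof:** The Gram matrix of $[A,b]$ is $\sigma^2I$ plus the singular Gram matrix of $[H,f/\sqrt n]$. Hence the smallest singular value is $\sigma$, $M=H^TH$ and $\phi(0)-\sigma^2=1/n$. Membership in $\mathcal P_n(\kappa)$ and (3.4) follow. If $\|z\|\ge R$, then
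$$\|Hz-f\|^2\ge\frac{9\|z\|^2}{64\kappa}\ge1+\frac{\|z\|^2}n.\qquad\square$$

### 3.1. Optimality Proof

**Proof of Theorem 3.1:** The upper bound is Theorem 2.2. For the lower bound we construct a random problem on which every deterministic method has $\mathcal E(\hat x)\ge\Theta_D^{-2}-o(1)$ with probability $1-o(1)$, uniformly over methods. Conditioning on the shared random numbers then covers randomized methods. Put $L=D+1$.

1. *A scalar chain.* Let $\xi_0,\dots,\xi_D$ be the extreme points of the Chebyshev polynomial of degree $D$ for $[1/(4\kappa),1/4]$, and let $\chi_i$ be their Lagrange polynomials. The numbers $\chi_i(0)$ alternate in sign. Interpolating the Chebyshev polynomial therefore gives $\sum_i|\chi_i(0)|=\Theta_D$.

   Put $\omega_i=|\chi_i(0)|/\Theta_D$. Every polynomial $\chi$ of degree at most $D$ with $\chi(0)=1$ satisfies
   $$\sum_i\omega_i\chi(\xi_i)^2\ge\Big(\sum_i\omega_i|\chi(\xi_i)|\Big)^2\ge\Theta_D^{-2}.$$
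   Write the $L\times L$ Jacobi matrix with nodes $\xi_i$ and weights $\omega_i$ as $JJ^T$. Here $J$ is lower bidiagonal, with diagonal $\alpha_l$ and subdiagonal $\alpha'_l$.

   The span of $e_1,\dots,e_D$ is the $D$th Krylov space of $JJ^T$ and $e_1$, and $J^T$ maps it onto itself. If $\eta\in\mathbb R^L$ has $\eta_L=0$, it follows that $e_1-J\eta=\chi(JJ^T)e_1$ for a polynomial $\chi$ as above. Since $\|J\|\le1$, every $\eta\in\mathbb R^L$ satisfies
   $$\|J\eta-e_1\|\ge\Theta_D^{-1}-|\eta_L|.\tag{3.5}$$

2. *The random problem.* The original schedule has a word $(w_1,\dots,w_L)$ that is not admissible. Put $d=\lfloor N/(2L)\rfloor$. Choose disjoint sets $G_l$ of $d$ columns, with $G_l$ among the copies of $w_l$.

   Give $H$ block rows $1,\dots,L$ of height $d$. In the columns $G_l$, place $\alpha_lU_l^T$ in block row $l$ and, if $l<L$, $\alpha_l'I$ in block row $l+1$. Complete $H$ by a direct summand $I/2$. Let $f$ be a fixed unit vector $v_0$ in the first block row and zero elsewhere.

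   With $Q_0=I$ and $Q_l=U_l\cdots U_1$, the block bidiagonal part of $H$ equals
   $$\operatorname{diag}(Q_0,\dots,Q_{L-1})\,(J\otimes I)\,\operatorname{diag}(Q_1,\dots,Q_L)^T.$$
   Lemma 3.6 therefore applies.

   Put $v_l=Q_lv_0$. Let $z_l$ be the part of $z=\sqrt n\,\hat x$ indexed by $G_l$, and set $\eta_l=v_l^Tz_l$. The inner product of $v_{l-1}$ with block $l$ of $Hz-f$ is the $l$th entry of $J\eta-e_1$. By (3.5),
   $$\|Hz-f\|\ge\Theta_D^{-1}-|v_L^Tz_L|.\tag{3.6}$$

3. *The last block is not found.* Let $Z=z_L/R$ if $\|z\|\le R$, and $Z=0$ otherwise. By Lemma 3.5, $Z$ is the output of a relay of width one and rate $\rho=prB/d=o(d^{1/D})$.

   For $F=Z^Tv_L$ and fixed $\lambda$, Lemma 3.4 and (3.3) give
   $$\log\mathbb E\,e^{\pm\lambda dF}\le d\,\big(c_0L\lambda^2+o(1)\big).$$
   Markov's inequality with $\lambda=\varepsilon/(2c_0L)$ shows that $\Pr(|F|>\varepsilon)\to0$ for every $\varepsilon>0$.

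   If $\|z\|>R$, then $\mathcal E(\hat x)\ge1$. Otherwise (3.4) and (3.6) give
   $$\mathcal E(\hat x)\ge\frac{(\Theta_D^{-1}-R|F|)_+^2}{1+R^2/n}.$$
   This proves the lower bound. $\square$

**Remark 3.1.** At most half of the copies of any index are used. The theorem therefore still holds if a prescribed set of $o(n)$ further columns is added to each subdomain, since the sets $G_l$ can avoid them. This covers overlaps of a fixed number of columns, as used in [2].

## 4. Computational Considerations

### 4.1. Standard Schedules

**Corollary 4.1.** *The depth in Theorem 3.1 has the following values.*

1. *Suppose that the same subdomains are used in all $r$ rounds, that they cover all indices, and that none contains all indices. Let $\tau$ be the least size of a set of indices contained in no subdomain. Then $D=r(\tau-1)$.*
2. *Suppose that the indices are partitioned into $p\ge2$ blocks and that one block is visited in each round. The cyclic order has $D=\lfloor(r-1)/(p-1)\rfloor$, and no order has greater depth.*

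**Proof:**

1. Any $\tau-1$ indices lie in one subdomain, so $D\ge r(\tau-1)$. Conversely, repeat cyclically $\tau$ indices that lie in no subdomain. Every piece of this word that lies in a subdomain has length at most $\tau-1$.

2. In cyclic order, the first index of a word is reached by round $p$, and each further index within $p-1$ more rounds. Words of length $l$ are thus admissible if $l(p-1)+1\le r$. For an arbitrary order, choose each index from the block whose next visit, counting the current round, comes last. This word needs at least $l(p-1)+1$ rounds. $\square$

If the subdomains are proper intervals, none contains both the first and the last index. Then $\tau=2$, however wide the overlap, and the minimax error equals that of an ordinary Krylov method without overlap. If $p$ subdomains each omit a different one of $p$ blocks, then $\tau=p$. These are worst-case statements, and they are consistent with the gains observed in [2] for particular matrices.

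### 4.2. Optimized Decompositions

The matrix in Section 3 is built against a given schedule. We now let the schedule depend on the matrix.

An *adaptive method* begins with a setup processor that sees all of $A$, but not $b$. It publishes a $B$-bit message $\mu$, which determines a partition of the columns into at most $n_0$ numbered *cells*. Before each round, the master uses $b$ and all published messages to choose $p$ subdomains. Each is a union of cells with at most $\beta n$ columns. The slaves act as before.

With $n_0=2^{pr}$ and $B\ge prn$, this includes every schedule with subdomains of this size that is computed from $A$ or drawn at random. Define
$$\nu=\begin{cases}p\beta,&p\beta\le1,\\ \log p/\log(1/\beta),&p\beta>1.\end{cases}$$

**Theorem 4.2.** *Fix $\kappa>1$, $p,r\ge1$ and $0<\beta\le1/2$. Put $L=\lceil14\nu r+5\rceil$, and let $n\to\infty$.*

1. *There is a fixed schedule, with subdomains of at most $\beta n$ columns, on which messages of $O(n\log n)$ bits achieve $\mathcal E(\hat x)\le4q^{2\lfloor\nu r/8\rfloor}+o(1)$ throughout $\mathcal P_n(\kappa)$.*
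2. *There is a distribution on $\mathcal P_n(\kappa)$ for which every adaptive method with $B=o(n^{1+1/L})$ and $n_0=o(n)$ has $\mathcal E(\hat x)\ge q^{2L}/(4\kappa)$ with probability $1-o(1)$.*

**Proof of statement 1:** By Theorem 2.2, it suffices to reach depth $\lfloor\nu r/8\rfloor$. If this number is zero, return $\hat x=0$.

For $\nu<4$, split the columns into $\lceil2/\beta\rceil$ nearly equal blocks and visit up to $p$ of them in each round. A full sweep takes $\lceil2/(p\beta)\rceil\le8/\nu$ rounds and adds at least one to the depth.

For $\nu\ge4$, put $h=\lfloor\nu/4\rfloor\ge\nu/8$. Split the columns into $g=\lceil2h/\beta\rceil$ nearly equal blocks, and use all unions of $h$ blocks in every round. Their number is at most $(eg/h)^h\le\beta^{-4h}\le p$, and the depth is at least $rh$. $\square$

**Proof of statement 2:** Use Lemma 3.6 with
$$H=\frac{I-qU}{2(1+q)},$$
where $U$ is Haar in $SO(n)$ and $f$ is an independent uniform unit vector. Then
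$$z_*:=H^{-1}f=2(1+q)\sum_{j\ge0}q^jU^jf.$$

Fix the shared random numbers. A *plan* specifies the cell numbers of all $pr$ subdomains, so there are $e^{o(n)}$ plans. For each plan, consider the run in which the master's choices are replaced by that plan. The actual run is one of these. Estimates that fail with probability at most $e^{-cn}$, uniformly over plans, therefore hold for all plans at once with probability $1-o(1)$.

Fix a plan. Its schedule depends on $\mu$, and hence on $U$, but not on $f$. Below, $c>0$ may depend on the fixed parameters and on a tolerance $\varepsilon>0$.

1. *Most words are not admissible.* Suppose the subdomains have at most $\beta n$ columns, as they do in the actual run. Sum over the lengths of the $r$ pieces. A uniformly random word of length $L$ is then admissible with probability at most
   $$\sum_{l_1+\dots+l_r=L}\ \prod_k\min(1,p\beta^{l_k})\le(3/4)^L\,\Sigma^r,\qquad \Sigma=\sum_{l\ge0}\min(1,p\beta^l)(4/3)^l.$$
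   If $p\beta\le1$, then $\Sigma\le1+4\nu$. Otherwise $\nu>1$, and splitting the sum at $l=\nu$ gives $\Sigma\le7(4/3)^\nu$. In both cases $\Sigma\le e^{4\nu}$, so the probability is at most $1/4$.

   Put $\theta=1/(4L(2^{pr}+L))$ and $d=\lfloor\theta n\rfloor$. Classify the columns by the subdomains that contain them, which gives at most $2^{pr}$ classes. Cut each class into numbered *groups* of $d$ columns, leaving fewer than $d$ over.

   Let $\mathcal W$ be the set of sequences of $L$ distinct groups whose words are not admissible, and put $\omega=|\mathcal W|(d/n)^L$. A random word meets a leftover column or repeats a group with probability at most $L2^{pr}\theta+L^2\theta=1/4$. Hence $\omega\ge1/2$ in the actual run.

2. *A test vector.* Let $P_i$ be the coordinate projection onto group $i$, and put
   $$\Pi_w=UP_{w_L}\cdots UP_{w_1},\qquad \zeta=\sum_{w\in\mathcal W}\Pi_wf.$$
   The number of terms is bounded independently of $n$. We claim that, with probability at least $1-e^{-cn}$,
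   $$\big|\,\|\zeta\|^2-\omega\big|\le\varepsilon,\qquad\big|z_*^T\zeta-2(1+q)q^L\omega\big|\le\varepsilon.\tag{4.1}$$

   First take a deterministic family of groups. By asymptotic freeness [19], the expected normalized trace of a monomial in $U,U^T$ and the $P_i$ converges to its value for a Haar unitary $u$ that is free from projections of trace $\theta$. Passing from $O(n)$ to $SO(n)$ is a rank-one change and does not affect the limit.

   In the limit,
   $$\Pi_w=u^LP_{w_L}^{(L-1)}\cdots P_{w_1}^{(0)},\qquad P^{(j)}=u^{-j}Pu^j.$$
   The families with different superscripts are free, and $u$ may be multiplied by any phase. Consequently
   $$\tfrac1n\mathbb E\operatorname{tr}(\Pi_{w'}^T\Pi_w)\to\theta^L1_{w=w'},\qquad\tfrac1n\mathbb E\operatorname{tr}(U^{-j}\Pi_w)\to\theta^L1_{j=L}.$$

   Each of these normalized traces is $O(n^{-1/2})$-Lipschitz in $U$. By Lemma 3.2, a fixed deviation has probability at most $e^{-cn^2}$. There are only $e^{O(n)}$ families of groups, so the estimates also hold for the family selected by $\mu$.

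   Given $U$, a quadratic form in $f$ with bounded matrix norm is close to its normalized trace with probability at least $1-e^{-cn}$, again by Lemma 3.2. Truncating the geometric series for $z_*$ now proves (4.1).

3. *The output misses the test vector.* Fix a sequence $w$ of distinct group numbers. With $z=\sqrt n\,\hat x$, let $F=z^T\Pi_wf/R$ if $w\in\mathcal W$ and $\|z\|\le R$, and let $F=0$ otherwise.

   Take independent copies $f^1,\dots,f^s$ of $f$, with $U$ common to all. The setup message is the same for every copy. Thus (3.2) holds, with a sum over the $2^B$ values of $\mu$.

   In each term of that sum, the groups and the schedule are fixed and $U$ is Haar. Terms with $w\notin\mathcal W$ equal one. For the others write $U=U^0O$. Here $U^0$ is Haar, and $O$ acts as an independent Haar matrix $U_l\in SO(d)$ on group $w_l$ and as the identity elsewhere.

   Let $E_l$ be the $n\times d$ coordinate embedding of group $w_l$, and put $K_l=E_l^TU^0E_{l-1}$. Then
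   $$\Pi_wf=U^0E_L\,U_LK_LU_{L-1}\cdots K_2U_1\,E_1^Tf .$$
   Given $U^0$ and the $f^a$, the matrix $U_l$ affects only the columns of group $w_l$. By Lemma 3.5, the $s$ runs form a relay of width $s$ and rate $\rho=prB/d$. Its output has columns $E_L^T(U^0)^Tz^a/R$, replaced by zero when $\|z^a\|>R$.

   Replace $[f^1,\dots,f^s]$ in the resulting trace by its nearest contraction. Lemma 3.3, with $t=1$ and $d'=n$, bounds the effect of this replacement. Lemma 3.4 bounds the remaining term. Together they give
   $$\frac1d\log\mathbb E\,e^{\pm\lambda dF}\le c_0(L+1)\lambda^2+L\Big(\frac\rho s+\lambda\sqrt{\frac{s^L}d}\Big).$$
   The last term tends to zero by (3.3). Markov's inequality and a union bound over $w$ show that, with probability at least $1-e^{-cn}$,
   $$\|z\|>R\quad\text{or}\quad|z^T\zeta|\le\varepsilon.\tag{4.2}$$

4. *Conclusion.* With probability $1-o(1)$, both (4.1) and (4.2) hold for the actual run. If $\|z\|>R$, then $\mathcal E(\hat x)\ge1$. Otherwise
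   $$\|Hz-f\|\ge\frac{1-q}{2(1+q)}\,\frac{(z_*-z)^T\zeta}{\|\zeta\|}\ge(1-q)q^L\sqrt\omega-O(\varepsilon).$$
   Now $\omega\ge1/2$ and $(1-q)^2\ge1/\kappa$. For small $\varepsilon$ and large $n$, (3.4) gives $\mathcal E(\hat x)\ge q^{2L}/(4\kappa)$. $\square$

**Remark 4.1.** Let $\kappa\ge2$, and let the target accuracy $\epsilon$ be at most a small absolute constant times $\kappa^{-2}$. Allow $o(n)$ cells and messages of $B$ bits, where $n\log^2n\le B\le n^{1+o(1)}$. Then $\log(1/q)$ is of order $\kappa^{-1/2}$. By Theorem 4.2, the least number of rounds that guarantees $\mathcal E\le\epsilon$ for all large $n$ is, within absolute constant factors,
$$1+\frac{\sqrt\kappa\,\log(1/\epsilon)}{\nu}.$$
Additional processors give a linear gain until they hold the matrix once between them. After that point the gain is logarithmic.

## 5. Conclusion

For a fixed schedule, nearly linear messages and growing dimension, the best worst-case accuracy of variable distribution for TLS is that of $D$ Chebyshev steps, where $D$ is the depth of the schedule. No local solver or synchronization rule improves on it. In the same regime and at high accuracy, a decomposition optimized for the matrix improves on the best fixed one by at most a constant factor in the number of rounds.

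The results count rounds, not arithmetic, and the lower bounds need a dimension at least exponential in the depth. We have not determined whether they persist for general overlap in polynomial dimension, or when single columns may be reassigned during the iteration.
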